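# Lognormal Distributions and Euclidean Averages of Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

By a theorem of Thorin, a scalar lognormal distribution is, for every $n$, the exact distribution of an arithmetic average of $n$ i.i.d. variables. This article asks whether the same is true of the lognormal distributions of Types I and II on $p\times p$ positive definite (PD) matrices. For $p\ge2$ and any nonsingular covariance parameter $\Sigma$, it is not. More precisely, if such a distribution is that of a Euclidean average of $n\ge2$ i.i.d. matrices, then the smallest eigenvalue of $\Sigma$ is at most $C/n$, where $C$ is an absolute constant, independent of the dimension and of all parameters. When singular covariances are allowed, the exponential of a normal symmetric matrix can be infinitely divisible only if it has a nonrandom basis of eigenvectors. The proofs apply a determinant inequality to suitably chosen exponential tilts of the distribution.

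## 1 Introduction

The scalar lognormal distribution arises from geometric averaging, but it is also compatible with arithmetic averaging. Thorin (1977) proved that it is infinitely divisible: whatever its variance, and for every $n$, it is the distribution of the ordinary average of $n$ i.i.d. positive variables.

Schwartzman (2016) defined two lognormal families of positive definite (PD) matrices, Types I and II, as large sample distributions of the log-Euclidean and canonical geometric averages. He compared those averages with the Euclidean one, and proposed the two families as models for data and as flexible alternatives to the Wishart distribution. It is then natural to ask whether they inherit Thorin's property. Can a lognormal PD matrix be the Euclidean average of $n$ i.i.d. matrices, and how large can $n$ be?

The main result of this paper is that for $p\times p$ matrices with $p\ge2$, and for a nonsingular covariance parameter $\Sigma$, such a representation with $n\ge2$ requires
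$$n\,\lambda_{\min}(\Sigma)\le C,$$
where $C$ is an absolute constant. Hence no member of either family is infinitely divisible, and those with $\lambda_{\min}(\Sigma)>C/2$ are not averages of any number $n\ge 2$ of i.i.d. matrices. The condition is only shown to be necessary. A second result allows $\Sigma$ to be singular and shows that infinite divisibility of a Type I matrix forces all its values to commute.

The closest earlier results concern the Wishart distribution. Lévy (1948) found that it is not infinitely divisible, and its convolution powers are given by a theorem of Gindikin (1975); see also Shanbhag (1988), Peddada and Richards (1991) and, for the noncentral case, Letac and Massam (2011). We borrow from Shanbhag the idea of testing a convolution root through the expected values of its minors. The Wishart results rest on an explicit Laplace transform, which is not available for the lognormal even when $p=1$. In addition, a general $\Sigma$ has no orthogonal invariance.

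On the positive side, Thorin's work led to the theory of generalized gamma convolutions (Bondesson, 1992). Pérez-Abreu and Stelzer (2014) extended that class to the cone of positive semidefinite (PSD) matrices. Its members are infinitely divisible, so the nonsingular lognormal distributions belong to it only when $p=1$. The PD-matrix lognormal families have been used and extended in recent statistical work (Chevallier et al., 2020; de Surrel et al., 2025), but we know of no previous study of their divisibility.

Section 2 states the bound and the three propositions from which it follows. Section 3 treats singular covariances, and Section 4 discusses consequences and open questions. Auxiliary results are collected in Appendix A and proofs in Appendix B.

## 2 The Euclidean average and the PD-matrix lognormal distributions

### 2.1 Divisible distributions of PD matrices

Let $\mathrm{Sym}(p)$ be the space of real symmetric $p\times p$ matrices, with inner product $\operatorname{tr}(HK)$ and Frobenius norm $|\cdot|$. Let $\mathrm{Sym}^+(p)$ be the set of PD matrices, and write $H\preceq K$ if $K-H$ is PSD. Eigenvalues are listed in decreasing order.

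A covariance $\Sigma$ is regarded as an operator on $\mathrm{Sym}(p)$. This agrees with Schwartzman (2016), whose vectorization operator is an isometry. For $M\in\mathrm{Sym}^+(p)$ and nonsingular $\Sigma$, his definitions are
$$
\begin{aligned}
X\sim LN_{I}(M,\Sigma)&\iff \log X\sim N(\log M,\Sigma),\\
X\sim LN_{II}(M,\Sigma)&\iff \log(M^{-1/2}XM^{-1/2})\sim N(0,\Sigma).
\end{aligned}
$$

**Definition 1.** A random PSD matrix $X$ is *$n$-divisible* if it is distributed as the Euclidean average, or equivalently as the sum, of $n$ i.i.d. random symmetric matrices. It is *infinitely divisible* if this holds for every $n$.

The summands $A_i$ are necessarily PSD. Indeed, if $v'A_1v<0$ with positive probability for some rational vector $v$, the same is true of $v'Xv$.

Two operations preserve $n$-divisibility. The first is $X\mapsto GXG'$ for a fixed matrix $G$, which may be rectangular. The second is *tilting* by a PSD matrix $\Theta$, which replaces the expectation $\mathrm E$ by
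$$
\mathrm E_\Theta f(X)=\frac{\mathrm E\left[f(X)e^{-\operatorname{tr}(\Theta X)}\right]}{\mathrm E\left[e^{-\operatorname{tr}(\Theta X)}\right]}. \tag{1}
$$
The weight in (1) factors over the summands, so they remain i.i.d.

### 2.2 A bound on the number of averaged matrices

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $p\ge2$, and let $X\sim LN_I(M,\Sigma)$ or $X\sim LN_{II}(M,\Sigma)$ with $\Sigma$ nonsingular. If $X$ is $n$-divisible for some $n\ge2$, then*
$$
\lambda_{\min}(\Sigma)\le C/n. \tag{2}
$$
*In particular, $X$ is not infinitely divisible.*

By contrast, $LN_I(M,\Sigma)$ is for every $n$ the distribution of the log-Euclidean average of $n$ independent $LN_I(M,n\Sigma)$ matrices.

The order $1/n$ is the one found in the Wishart family. For $p\ge2$, a Wishart matrix with identity scale and $k$ degrees of freedom, $k$ an integer, is $k$-divisible but is not $n$-divisible for any $n>k$. For large $k$, its logarithm has covariance close to $2/k$ times the identity.

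The next three subsections give the steps of the argument. They are proved and combined in Appendix B.

### 2.3 A determinant inequality for Euclidean averages

For a random $2\times2$ PSD matrix $W$ with finite second moments, define
$$
\begin{aligned}
\Delta_n(W)&=\left(1-\tfrac1n\right)\det(\mathrm EW)-\mathrm E(\det W)\\
&=\mathrm{Var}(W_{12})-\mathrm{Cov}(W_{11},W_{22})-\tfrac1n\det(\mathrm EW).
\end{aligned}\tag{3}
$$
The following is the $2\times2$ case of Shanbhag's device.

**Proposition 1.** *If $W$ is $n$-divisible, then $\Delta_n(W)\le0$.*

For example, let $p=2$ and $X\sim LN_I(I,\sigma^2I)$. If $X$ is $n$-divisible, then Proposition 1 gives $n\sigma^2\le2+o(1)$ as $\sigma\to0$.

For a general $\Sigma$, applying the proposition to $X$ itself gives nothing. Multiplying $X$ by an independent scalar lognormal with log-variance $v$ preserves lognormality and does not decrease $\lambda_{\min}(\Sigma)$. It does, however, multiply $\mathrm E(\det X)/\det(\mathrm EX)$ by $e^v$, so for large $v$ the inequality holds for every $n$. We therefore apply it to tilts of $X$.

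### 2.4 Tilted distributions of $2\times2$ matrices

We need a class somewhat larger than the lognormal. For $0<\lambda\le\kappa$, let $\mathcal V(\lambda,\kappa)$ be the set of $C^2$ functions $V$ such that $e^{-V}$ is a probability density and the eigenvalues of the Hessian of $V$ lie everywhere in $[1/\kappa,1/\lambda]$. The domain is $\mathrm{Sym}(2)$ unless stated otherwise, and $Y_V$ denotes the minimizer of $V$. A normal density corresponds to $\lambda=\lambda_{\min}(\Sigma)$ and $\kappa=\lambda_{\max}(\Sigma)$.

**Proposition 2.** *There is an absolute constant $C$ with the following property. Let $n\ge2$ and $n\lambda>C$, and let $\log X$ have density $e^{-V}$ on $\mathrm{Sym}(2)$ with $V\in\mathcal V(\lambda,\kappa)$. Then there is $\Theta\in\mathrm{Sym}^+(2)$ such that*
$$
|\log\Theta+Y_V|\le2n(1+\kappa) \tag{4}
$$
*and such that, after tilting by $\Theta$, the matrix $W=\Theta^{1/2}X\Theta^{1/2}$ satisfies*
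$$
\Delta_n(W)\ge\frac{1+\mathrm E_\Theta(\operatorname{tr}W)^2}{Cn}. \tag{5}
$$

For large $n$, the tilt is chosen so that $W$ resembles a Wishart matrix with $n/2$ degrees of freedom, too few for a sum of $n$ terms. For bounded $n$ and large $\lambda$, it is chosen so that $\mathrm E_\Theta(\det W)$ is a small fraction of $\det(\mathrm E_\Theta W)$.

### 2.5 Reduction to a $2\times2$ submatrix

A submatrix of a lognormal matrix need not be lognormal. However, tilting strongly in $p-2$ well chosen directions separates the two largest eigenvalues from the others. The remaining $2\times2$ block is then very close to the class of Section 2.4, with no loss in $\lambda$. This is why the constant in Theorem 1 does not depend on $p$.

**Proposition 3.** *Let $p\ge3$ and $X\sim LN_I(M,\Sigma)$, with $\lambda=\lambda_{\min}(\Sigma)>0$ and $\kappa=\lambda_{\max}(\Sigma)$. There is an orthonormal basis of $\mathbb R^p$ in which the following holds. Let $X_a$ be the leading $2\times2$ block of $X$, let $P$ be the projection onto the last $p-2$ coordinates, and let $\mu_T$ be the distribution of $\log X_a$ after tilting by $e^TP$.*

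*There are $V_T\in\mathcal V(\lambda,\kappa)$, with $|Y_{V_T}|=O(T)$ as $T\to\infty$, whose distributions $\nu_T=e^{-V_T(Y)}dY$ approximate $\mu_T$ in this sense: for every $\eta>0$ there is $\epsilon>0$ such that, for all large $T$ and all Borel sets $E$,*
$$
|\mu_T(E)-\nu_T(E)|\le\eta\,\nu_T(E)+e^{-\epsilon T^2}. \tag{6}
$$

The additive error in (6) is small enough to remain negligible after the second tilt supplied by Proposition 2.

## 3 The lognormal distribution with singular covariance

When $\Sigma$ is singular, infinitely divisible examples exist in every dimension. By Thorin's theorem, a diagonal matrix with independent lognormal entries is one, and a scalar lognormal multiple of a fixed PD matrix is another. In both, the eigenvectors are nonrandom. The next result shows that this is unavoidable.

**Theorem 2.** *Let $Y$ be a normal random element of $\mathrm{Sym}(p)$ with any mean and any covariance, possibly singular. Then $X=\exp(Y)$ is infinitely divisible if and only if, almost surely,*
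$$
X=M_0\,(P_0+\xi_1P_1+\dots+\xi_dP_d), \tag{7}
$$
*where:*

1. *$P_0,\dots,P_d$ are nonrandom, mutually orthogonal projections with sum $I$ (the cases $P_0=0$ and $d=0$ are allowed);*
2. *$M_0$ is a nonrandom PD matrix that commutes with them;*
3. *$(\xi_1,\dots,\xi_d)$ is an infinitely divisible vector with jointly normal logarithms.*

The Type II version follows by applying the theorem to $M^{-1/2}XM^{-1/2}$.

The proof first uses the support of $X$ to show that the range of $\Sigma$ is closed under squaring, that is, it is a Jordan algebra. This step is analogous to the characterization by Jensen (1988) of covariance models that are linear in both the covariance and its inverse. Proposition 1 then shows that the algebra is commutative.

## 4 Discussion

### 4.1 Additive models for random PD matrices

Random covariance matrices are often modeled by PSD-valued Lévy processes and by the Ornstein–Uhlenbeck processes that they drive (Barndorff-Nielsen and Stelzer, 2007). The marginals of the former and the stationary distributions of the latter are infinitely divisible. For $p=1$ both can be lognormal. By Theorem 1, for $p\ge2$ neither can be a nonsingular lognormal of Type I or II.

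Matrix inversion preserves both families and leaves $\Sigma$ unchanged. The bound (2) therefore also holds for harmonic averages of i.i.d. PD matrices.

### 4.2 Open questions

The constant $C$ comes from a compactness argument, and we have not computed it. We also do not know whether the order $1/n$ is attained by lognormal distributions. In particular, we have neither constructed a $2$-divisible example with $p\ge2$ and nonsingular $\Sigma$, nor excluded one when $\lambda_{\min}(\Sigma)$ is small. Theorem 2 reduces the singular case to the infinite divisibility of lognormal vectors, which is not treated here.

## Appendix A. Auxiliary definitions and results

### A.1 The matrix logarithm

Let $g(x,x')=(\log x-\log x')/(x-x')$, with $g(x,x)=1/x$. If $X$ has eigenvalues $x_i$, the Jacobian of $Y=\log X$ is (Schwartzman, 2016, Theorem 1 of the arXiv version)
$$
dY=J(X)\,dX,\qquad J(X)=\prod_{i\le j}g(x_i,x_j). \tag{8}
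$$
The log-Euclidean distance is at most the canonical distance (Bhatia, 2007, Theorem 6.1.4):
$$
|\log X-\log X_0|\le\big|\log(X_0^{-1/2}XX_0^{-1/2})\big|. \tag{9}
$$

We also need a perturbation bound. Let $X=e^N\tilde Xe^{N'}$, where $\tilde X$ is PD and $N$ is a square matrix with $|N|\le1$. Then, with constants depending only on $p$,
$$
J(X)=J(\tilde X)e^{O(|N|)},\qquad |\log X-\log\tilde X|=O\big(|N|(1+|\log\tilde X|)\big). \tag{10}
$$
To see this, put $X_s=e^{sN}\tilde Xe^{sN'}$ for $0\le s\le1$. By the minimax principle, the eigenvalues $x_i$ of $X_s$ are within a factor $e^{2|N|}$ of those of $\tilde X$. Since $g$ is decreasing in each argument and homogeneous of degree $-1$, the first claim follows.

In an eigenbasis of $X_s$, the $(i,j)$ entry of $\frac{d}{ds}\log X_s$ is $g(x_i,x_j)(N_{ij}x_j+x_iN_{ji})$. Its absolute value is at most $|N|(2+|\log x_i-\log x_j|)$, which gives the second claim. By symmetry, $|\log\tilde X|$ may be replaced by $|\log X|$ in (10).

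### A.2 The support of an infinitely divisible PSD matrix

An infinitely divisible PSD matrix is distributed as $D+\sum_iA_i$, where $D$ is a fixed PSD matrix and the $A_i$ are the almost surely summable points of a Poisson process on the PSD cone (see Pérez-Abreu and Stelzer, 2014, Section 4.1). Its support is $D+\mathcal S$, where $\mathcal S$ is a closed set of PSD matrices that is closed under addition.

To verify this, note that the sum of the points with $|A_i|>\epsilon$ is compound Poisson, so its support $\mathcal S_\epsilon$ contains $0$ and is closed under addition. The sum of the remaining points is independent of it and tends to $0$ with $\epsilon$. This remainder also has $0$ in its support, because for each $\epsilon'\in(0,\epsilon)$ there is positive probability that no point has $\epsilon'<|A_i|\le\epsilon$. Hence $\mathcal S$ is the closure of the increasing union of the $\mathcal S_\epsilon$.

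### A.3 A normal limit for tilted distributions

If $V\in\mathcal V(\lambda,\kappa)$, then $\nabla V$ is onto. For any $Y_0$, with $\Lambda=-\nabla V(Y_0)$, we have $|Y_0-Y_V|\le\kappa|\Lambda|$ and
$$
V(Y)=V(Y_0)-\operatorname{tr}[\Lambda(Y-Y_0)]+R(Y),\qquad 0\le R(Y)\le\frac{|Y-Y_0|^2}{2\lambda}. \tag{11}
$$

Let $\mathcal L$ be a subspace of $\mathrm{Sym}(p)$ that is closed under squaring. By polarization it is closed under $H\circ K=HK+KH$, and therefore under $HKH=\frac12[H\circ(H\circ K)-H^2\circ K]$. If also $I\in\mathcal L$, then $\mathcal L$ contains every function of each of its elements. In that case $\exp(\mathcal L)=\mathcal L\cap\mathrm{Sym}^+(p)$, and this cone is preserved by $X\mapsto X_0^{1/2}XX_0^{1/2}$ for each of its elements $X_0$.

**Lemma 1.** *Fix a subspace $\mathcal L$ that contains $I$ and is closed under squaring. Let $\log X$ have density $e^{-V}$ on $\mathcal L$, with $V\in\mathcal V(\lambda,\kappa)$. Given $L>0$, define $Y_0$ by $\nabla V(Y_0)=-LI$, tilt by $\Theta=Le^{-Y_0}$, and let $W=\Theta^{1/2}X\Theta^{1/2}$.*

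*Along any sequence of such $V$ and $L$ with $L\to\infty$ and $L\lambda\to\infty$, the first and second moments of $(W-LI)/\sqrt L$ converge to those of a standard normal element of $\mathcal L$.*

*Proof.* Write $X=e^Y=e^{Y_0/2}e^He^{Y_0/2}$ with $H\in\mathcal L$. Then $W=Le^H$. Taking determinants gives $\operatorname{tr}(Y-Y_0)=\operatorname{tr}H$, and (9) gives $|Y-Y_0|\le|H|$.

We first compute the Jacobian between $Y$ and $H$. The derivative of the exponential at $Y$ is
$$K\mapsto e^{Y/2}[s(\mathrm{ad}_Y)K]e^{Y/2},\qquad s(x)=\frac{\sinh(x/2)}{x/2},\qquad \mathrm{ad}_YK=YK-KY.$$
Here $s$ is even and $\mathrm{ad}_Y^2$ preserves $\mathcal L$. The volume element on $\exp(\mathcal L)$ of the canonical metric $\|K\|_X=|X^{-1/2}KX^{-1/2}|$ is therefore $j(Y)\,dY$, where $j(Y)=\prod_i s(\sigma_i)$ and the $\sigma_i$ are the singular values of $\mathrm{ad}_Y$ restricted to $\mathcal L$. Congruences are isometries of this metric, so $j(Y)\,dY=j(H)\,dH$. Moreover $j(0)=1$, and $\log j$ is Lipschitz because $\log s$ and the singular values are.

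By (11), the tilted density of $H$ is thus proportional to
$$
\exp\big\{-L\operatorname{tr}(e^H-I-H)-R+O(|H|)\big\},\qquad 0\le R\le\frac{|H|^2}{2\lambda},
$$
where the implied constant depends only on $\mathcal L$. Put $H=G/\sqrt L$. The last expression converges pointwise to $e^{-|G|^2/2}$. Since $\operatorname{tr}(e^H-I-H)\ge c\min(|H|,|H|^2)$ for some $c>0$, it is bounded for large $L$ by a constant multiple of $e^{-c|G|/2}$. Finally, $\sqrt L(e^H-I)$ converges pointwise to $G$ and has norm at most $|G|e^{|G|/\sqrt L}$. Dominated convergence completes the proof. ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 1

Write $W=A_1+\dots+A_n$ with i.i.d. PSD terms. They have finite second moments because $0\preceq A_i\preceq W$. The determinant is a quadratic form on $\mathrm{Sym}(2)$, so independence gives
$$
\mathrm E(\det W)=n\,\mathrm E(\det A_1)+n(n-1)\det(\mathrm EA_1)\ge\left(1-\tfrac1n\right)\det(\mathrm EW).\qquad∎
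$$

### B.2 Proof of Proposition 2

Suppose the proposition fails for every $C$. Taking $C=1,2,\dots$ gives a sequence of counterexamples $(n,\lambda,\kappa,V)$ with $n\lambda\to\infty$; we suppress the sequence index. It is enough to find, along a subsequence, matrices $\Theta$ satisfying (4) for which
$$
\liminf\frac{n\,\Delta_n(W)}{1+\mathrm E_\Theta(\operatorname{tr}W)^2}>0. \tag{12}
$$
After passing to a subsequence, either $n\to\infty$ or $\lambda\to\infty$.

#### B.2.1 Large sample size

Suppose $n\to\infty$, and apply Lemma 1 with $\mathcal L=\mathrm{Sym}(2)$ and $L=n/4$. Then $|\log\Theta+Y_V|\le\sqrt2(|\log L|+\kappa L)$, so (4) holds. A standard normal $G\in\mathrm{Sym}(2)$ has $\mathrm{Var}(G_{12})=1/2$ and $\mathrm{Cov}(G_{11},G_{22})=0$. Hence, by (3),
$$
\Delta_n(W)=\frac L2-\frac{L^2}{n}+o(L)=\frac n{16}+o(n),\qquad \mathrm E_\Theta(\operatorname{tr}W)^2=\frac{n^2}4+o(n^2),
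$$
which proves (12).

#### B.2.2 Large variance: choice of the base point

Suppose now that $\lambda\to\infty$. We shall choose $\Theta$ so that the first two moments of $W$ converge to those of a matrix $W_\infty$ with
$$
0<\mathrm E(\det W_\infty)\le\tfrac14\det(\mathrm EW_\infty). \tag{13}
$$
Since $1-1/n\ge1/2$, this implies (12).

Let $\delta\in(0,1/6]$ be an absolute constant, to be fixed in B.2.4. Denote the eigenvalues of $Y$ by $y_1\ge y_2$. Let $Y_*$ minimize the strongly convex function $V(Y)+\delta\operatorname{tr}Y+(1-\delta)y_1$. The optimality condition is
$$-\nabla V(Y_*)=\delta I+(1-\delta)S,$$
where $S$ is PSD, has trace one, and is supported on the top eigenspace of $Y_*$. Along a further subsequence, one of two cases always occurs.

* **(a) $Y_*$ has distinct eigenvalues.** Then $\Lambda=-\nabla V(Y_*)$ equals $\mathrm{Diag}(1,\delta)$ in the eigenbasis of $Y_*$.
* **(b) $Y_*=y_*I$.** As $y$ increases from $y_*$, the trace of $-\nabla V(yI)$ decreases from $1+\delta$ to $-\infty$. Its smaller eigenvalue starts at or above $\delta$, so it equals $\delta$ at some $y\ge y_*$. There, $\Lambda=-\nabla V(yI)$ equals $\mathrm{Diag}(\ell,\delta)$ in a suitable orthonormal basis, with $\delta\le\ell\le1$.

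Rotations do not affect (12), so we work in the indicated basis. In case (a), set $\ell=1$. Let $r=y_1-y_2$, and let $(\cos\theta,\sin\theta)'$ be the top eigenvector of $Y$, with $|\theta|\le\pi/2$. Then
$$
dY\propto r\,dy_1\,dy_2\,d\theta,\qquad \operatorname{tr}(\Lambda Y)=\ell y_1+\delta y_2-(\ell-\delta)\,r\sin^2\theta. \tag{14}
$$

#### B.2.3 Large variance: case (a)

Put $\mathrm{Diag}(d_1,d_2)=Y_*+\mathrm{Diag}(\lambda^{1/4},0)$ and $\Theta=\mathrm{Diag}(e^{-d_1},e^{-d_2})$. Then $d=d_1-d_2\to\infty$. Also $|\log\Theta+Y_V|\le\sqrt2\kappa+\lambda^{1/4}$, so (4) holds. Introduce the variables
$$x_1=e^{y_1-d_1},\qquad x_2=e^{y_2-d_2},\qquad z=\theta\sqrt{x_1e^d}.$$
Their domain exhausts $(0,\infty)^2\times\mathbb R$, and $r=d+\log(x_1/x_2)$. The entries of $W$ are
$$
\begin{aligned}
W_{11}&=x_1\cos^2\theta+x_2e^{-d}\sin^2\theta,\\
W_{22}&=x_1e^d\sin^2\theta+x_2\cos^2\theta,\\
W_{12}&=e^{d/2}(x_1-x_2e^{-d})\sin\theta\cos\theta .
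\end{aligned}
$$
By (11) at $Y_*$ and (14), the tilted density of $(x_1,x_2,z)$ is proportional to
$$
\frac rd\;x_1^{-1/2}x_2^{\delta-1}\exp\big\{-\operatorname{tr}W-(1-\delta)r\sin^2\theta-R\big\}.
$$

For fixed $(x_1,x_2,z)$ we have $r/d\to1$ and $r\theta\to0$. Consequently $|Y-Y_*|\le\lambda^{1/4}+O(1)$ and $R\to0$. For domination, note that once $d\ge1$,
$$\frac rd\le1+|\log x_1|+|\log x_2|,\qquad \operatorname{tr}W\ge\max\Big(x_1+x_2,\ \frac{4z^2}{\pi^2}\Big),$$
where the second bound uses $x_1e^d\ge x_2$. Hence the moments of $W$ converge to those of
$$
W_\infty=\begin{pmatrix}x_1&z\sqrt{x_1}\\ z\sqrt{x_1}&z^2+x_2\end{pmatrix},
$$
with independent $x_1\sim\mathrm{Gamma}(1/2)$, $x_2\sim\mathrm{Gamma}(\delta)$ and $z\sim N(0,1/2)$. Here $\mathrm E(\det W_\infty)=\delta/2$ and $\det(\mathrm EW_\infty)=(1/2+\delta)/2$. Since $\delta\le1/6$, (13) holds.

#### B.2.4 Large variance: case (b)

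Take $\Theta=e^{-y}I$, so that $|\log\Theta+Y_V|\le\sqrt2\kappa$ and (4) holds. By (11), the tilted density of $U=\log W$ is proportional to
$$\exp\{\operatorname{tr}(\Lambda U)-\operatorname{tr}e^U-R\},\qquad 0\le R\le\frac{|U|^2}{2\lambda}.$$
Pass to a subsequence along which $\ell$ converges, and denote the limit again by $\ell$. If $u_1$ is the top eigenvalue of $U$, then $\operatorname{tr}(\Lambda U)\le\delta\operatorname{tr}U+\max(u_1,0)$. By dominated convergence, the moments of $W$ converge to those of a matrix $W_\infty$ whose logarithm has density proportional to $\exp\{\operatorname{tr}(\Lambda U)-\operatorname{tr}e^U\}$.

Put $a=\ell+\delta\in[2\delta,2]$ and use the coordinates (14) for $U$. The trace $\tau$ of $W_\infty$ is $\mathrm{Gamma}(a)$ and is independent of $(r,\theta)$. The latter pair has density $w/m$, where
$$
w(r,\theta)=r(1+e^{-r})^{-a}\exp\{-\delta r-(\ell-\delta)r\sin^2\theta\},\qquad m=\iint w\,dr\,d\theta.
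$$
Since $\det W_\infty\le\tau^2e^{-r}$ and $w\le r$,
$$
\mathrm E(\det W_\infty)\le\pi a(a+1)/m\le3\pi a/m.
$$

We now bound $\det(\mathrm EW_\infty)$ from below. The matrix $\mathrm EW_\infty$ has trace $a$, and it is diagonal because $w$ is even in $\theta$. Its first diagonal entry is at least $a/2$, because $w$ is nondecreasing in $\cos2\theta$. For the second entry, use $(W_\infty)_{22}\ge\frac12\tau\sin^2\theta$. On the rectangle $r\le1/\delta$, $|\theta|\le\sqrt{\delta/a}$, we have $w\ge r/(4e^2)$ and $\sin^2\theta\ge\theta^2/2$. Integrating over this rectangle gives, for an absolute $c>0$,
$$
\det(\mathrm EW_\infty)\ge c\,a^2\delta^{-2}(\delta/a)^{3/2}/m=c\sqrt{a/\delta}\,/m.
$$
Thus $\mathrm E(\det W_\infty)/\det(\mathrm EW_\infty)\le3\pi\sqrt{2\delta}/c$. Fixing $\delta$ small enough gives (13) and completes the proof. ∎

### B.3 Proof of Proposition 3

In this proof, constants may depend on $p$, $M$ and $\Sigma$. Put $B=\log M$ and $Q(H)=\frac12\operatorname{tr}[H\,\Sigma^{-1}(H)]$.

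#### B.3.1 Choice of the basis

Let $q>0$ be the minimum of $Q$ over the closed set of symmetric matrices having at least $p-2$ eigenvalues $\le-1$.

No minimizer $H$ has $p-1$ such eigenvalues. If it did, any one diagonal entry of $H$ in an eigenbasis could be varied freely without leaving the set. Then $\nabla Q(H)$ would have zero diagonal in that basis, giving $2Q(H)=\operatorname{tr}[H\nabla Q(H)]=0$.

Fix a minimizer $H^*$ and work in its eigenbasis, so that $H^*=\mathrm{Diag}(h_1,\dots,h_p)$. For some $\gamma>0$,
$$h_1\ge h_2\ge-1+4\gamma,\qquad -1\ge h_3\ge\dots\ge h_p.$$
We claim that for every $\rho>0$ there is $\epsilon>0$ such that, for all large $T$ and all $Y\in\mathrm{Sym}(p)$,
$$
e^T\operatorname{tr}(Pe^Y)\le T^3\ \text{ and }\ Q(Y/T)\le q+2\epsilon\quad\Longrightarrow\quad|Y/T-H^*|\le\rho/2. \tag{15}
$$

If not, there is a sequence with $T\to\infty$ along which the first inequality holds and $Y/T\to H\ne H^*$, with $Q(H)\le q$. Let $b>-1$ be a number that is not an eigenvalue of $H$. The spectral projection $\Pi$ of $Y/T$ for $(b,\infty)$ converges to that of $H$, and $\operatorname{tr}(P\Pi)\le T^3e^{-(1+b)T}\to0$. Hence the range of $P$ lies in the spectral subspace of $H$ for $(-\infty,-1]$.

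It follows that $H$ is also a minimizer, so that subspace has dimension exactly $p-2$. Thus $H$, like $H^*$, is block diagonal with lower block $\preceq-I$. Such matrices form a convex subset of the constraint set, and $Q$ is strictly convex. Therefore $H=H^*$, a contradiction that proves (15).

#### B.3.2 An approximating measure

Write each PD matrix uniquely as
$$
X=e^Y=\begin{pmatrix}I&0\\ Z&I\end{pmatrix}e^{\tilde Y}\begin{pmatrix}I&Z'\\ 0&I\end{pmatrix},\qquad \tilde Y=\begin{pmatrix}Y_a&0\\0&Y_b\end{pmatrix},
$$
with $Y_a\in\mathrm{Sym}(2)$, $Y_b\in\mathrm{Sym}(p-2)$ and $Z\in\mathbb R^{(p-2)\times2}$. Then $X_a=e^{Y_a}$ and
$$
\operatorname{tr}(PX)=\operatorname{tr}e^{Y_b}+\operatorname{tr}(ZX_aZ'). \tag{16}
$$
We compare two measures on $\mathrm{Sym}^+(p)$:
$$
\begin{aligned}
m_T&=\exp\{-Q(Y-B)-e^T\operatorname{tr}(PX)\}\,dY,\\
\tilde m_T&=\exp\{-Q(\tilde Y-B)-e^T\operatorname{tr}(PX)\}\,dY_a\,dY_b\,dZ.
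\end{aligned}
$$
The normalized $Y_a$-marginal of $m_T$ is $\mu_T$. Define $\nu_T$ to be that of $\tilde m_T$. The integral over $Z$ is Gaussian and contributes the factor
$$
(\pi e^{-T})^{p-2}\exp\{-\tfrac{p-2}{2}\operatorname{tr}Y_a\}. \tag{17}
$$
Hence, up to an additive constant,
$$
V_T(Y_a)=\tfrac{p-2}2\operatorname{tr}Y_a-\log\int\exp\{-Q(\tilde Y-B)-e^T\operatorname{tr}e^{Y_b}\}\,dY_b.
$$
The Hessian of $V_T$ is the restriction of $\Sigma^{-1}$ to the leading block minus a covariance, so it is at most $1/\lambda$. The functions $Q(\tilde Y-B)-|Y_a|^2/(2\kappa)$ and $\operatorname{tr}e^{Y_b}$ are convex, and marginals of log-concave functions are log-concave (Prékopa, 1973). So the Hessian is at least $1/\kappa$, and $V_T\in\mathcal V(\lambda,\kappa)$.

#### B.3.3 Comparison of the two measures

For $0<\rho<\gamma$, let
$$\mathcal G=\{|\tilde Y-TH^*|\le\rho T,\ |Z|\le e^{-\gamma T}\}.$$
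The triangular factor above equals $e^N$, where $N$ has the single nonzero block $Z$. On $\mathcal G$, (10) therefore gives $Q(Y-B)=Q(\tilde Y-B)+o(1)$ and $J(X)=J(e^{\tilde Y})(1+o(1))$, uniformly.

With $X_b=e^{Y_b}$, we have $dX\propto(\det X_a)^{p-2}dX_a\,dX_b\,dZ$. If $\tilde y_i$ are the eigenvalues of $\tilde Y$, then (8) shows that on $\mathcal G$
$$
J(e^{\tilde Y})=J(X_a)J(X_b)(\det X_a)^{-(p-2)}\prod_{i\le2<j}(\tilde y_i-\tilde y_j)\,(1+o(1)).
$$
Each factor in the product equals $T(h_i-h_j+O(\rho))$. Consequently, for a constant $c_0>0$,
$$
\frac{dm_T}{d\tilde m_T}=c_0\,T^{2(p-2)}\big(1+O(\rho)+o(1)\big)\quad\text{on }\mathcal G. \tag{18}
$$
Restricting to $|\tilde Y-TH^*|\le1$ and $|Z|\le e^{-c_1T}$, with $c_1$ large, shows that $\tilde m_T(\mathcal G)\ge e^{-qT^2-O(T)}$. By (18), the same bound holds for $m_T(\mathcal G)$.

It remains to bound the mass outside $\mathcal G$. Under either measure, the set where $e^T\operatorname{tr}(PX)>T^3$ has mass at most $e^{-T^3/2+O(T)}$; for $\tilde m_T$, keep half of the tilt to integrate over $Z$. Take $\epsilon$ from (15). By Gaussian tail bounds and (17), both
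$$m_T\{Q(Y/T)>q+2\epsilon\}\quad\text{and}\quad\tilde m_T\{Q(\tilde Y/T)>q+2\epsilon\}$$
are at most $e^{-(q+2\epsilon)T^2+o(T^2)}$. Discard these sets. We check that, for each measure, what remains lies in $\mathcal G$ when $T$ is large.

* For $\tilde m_T$, (15) applies to $\tilde Y$ by (16). Thus $|\tilde Y-TH^*|\le\rho T/2$ and $X_a\succeq e^{(3\gamma-1)T}I$. Then (16) gives $|Z|^2\le T^3e^{-3\gamma T}\le e^{-2\gamma T}$.
* For $m_T$, (15) gives $|Y-TH^*|\le\rho T/2$. Thus $X\succeq e^{(3\gamma-1)T}\Pi$, where $\Pi$ projects onto the two leading eigenvectors of $X$. It follows that $\operatorname{tr}(P\Pi)\le T^3e^{-3\gamma T}$. The leading block of $\Pi$ is $\preceq I$ and has trace $2-o(1)$, so $X_a\succeq\frac12e^{(3\gamma-1)T}I$. Again (16) gives $|Z|\le e^{-\gamma T}$, and then (10) gives $|\tilde Y-Y|=o(1)$.

After normalization, both measures therefore give the complement of $\mathcal G$ probability at most $e^{-2\epsilon T^2+o(T^2)}$. Together with (18), for $\rho$ small enough in terms of $\eta$, this proves (6).

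Finally, integration by parts and strong convexity give $\int|Y_a-Y_{V_T}|^2d\nu_T\le3\kappa$. Since most of the mass of $\nu_T$ lies where $|Y_a|=O(T)$, we obtain $|Y_{V_T}|=O(T)$. ∎

### B.4 Proof of Theorem 1

If $X\sim LN_{II}(M,\Sigma)$, then $M^{-1/2}XM^{-1/2}\sim LN_I(I,\Sigma)$. It therefore suffices to treat Type I. Let $C$ be the constant of Proposition 2, and suppose that $X$ is $n$-divisible with $n\ge2$ and $n\lambda_{\min}(\Sigma)>C$. If $p=2$, Propositions 1 and 2 contradict each other.

Let $p\ge3$. Take $\mu_T$, $\nu_T$ and $V_T$ from Proposition 3, and let $\Theta_T$ be the matrix that Proposition 2 assigns to $V_T$. Put $W=\Theta_T^{1/2}e^{Y_a}\Theta_T^{1/2}$. We let $T\to\infty$ with $n$, $p$, $M$ and $\Sigma$ fixed.

By (4), $-\log\Theta_T$ is at bounded distance from $Y_{V_T}$ and has norm $O(T)$. The Hessian bounds then show that $e^{-V_T}$ is bounded below, uniformly in $T$, on the unit ball about $-\log\Theta_T$. On the concentric ball of radius $e^{-c_2T}$, with $c_2$ large, we have $\operatorname{tr}W\le3$. Hence
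$$
\int e^{-\operatorname{tr}W}d\nu_T\ge e^{-O(T)}. \tag{19}
$$

Let $\mathrm E^\mu$ and $\mathrm E^\nu$ denote expectations after tilting $\mu_T$ and $\nu_T$ by $\Theta_T$. If $f$ is $1$, an entry of $W$, or $\det W$, then $|f|e^{-\operatorname{tr}W}\le1$. Integrate (6) over the level sets of the positive and negative parts of $fe^{-\operatorname{tr}W}$, and divide by the normalizing constants. By (19) the additive error is negligible, and $\eta$ is arbitrary, so
$$
|\mathrm E^\mu f-\mathrm E^\nu f|=o(1)\,(1+\mathrm E^\nu|f|).
$$
The two values of $\Delta_n(W)$ thus differ by $o(1)\,(1+\mathrm E^\nu(\operatorname{tr}W)^2)$. By (5), $\Delta_n(W)>0$ under $\mathrm E^\mu$ for large $T$.

But this distribution of $W$ is obtained from that of $X$ by tilts and maps $X\mapsto GXG'$, so it is $n$-divisible. This contradicts Proposition 1. ∎

### B.5 Proof of Theorem 2

A matrix of the form (7) is an affine function of an infinitely divisible vector, so it is infinitely divisible. Conversely, suppose that $X$ is infinitely divisible. Write the support of $Y$ as $B+\mathcal L$, where $\mathcal L$ is the range of the covariance and $B$ is the point of smallest norm. We may assume $\mathcal L\ne\{0\}$.

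#### B.5.1 The support is flat

The PD part of the support of $X$ is $\mathcal M=\exp(B+\mathcal L)$. This is a connected submanifold that is closed in $\mathrm{Sym}^+(p)$. By Appendix A.2, if $X_1,X_2\in\mathcal M$, then $X_1+X_2-D$ is PD and lies in the support, hence in $\mathcal M$.

Differentiating in $X_1$ and in $X_2$ shows that the tangent spaces at $X_1$ and $X_2$ are both contained in the one at $X_1+X_2-D$. The dimensions agree, so all tangent spaces of $\mathcal M$ equal a single subspace $\mathcal T$. Thus $\mathcal M$ is an open and closed subset of the convex set $(e^B+\mathcal T)\cap\mathrm{Sym}^+(p)$, and
$$
\exp(B+\mathcal L)=(e^B+\mathcal T)\cap\mathrm{Sym}^+(p). \tag{20}
$$

#### B.5.2 The range of the covariance is closed under squaring

Let $H\in\mathcal L$ have largest eigenvalue $h>0$, with eigenprojection $P$. The eigenvalues of $B+tH$ differ from those of $tH$ by at most $|B|$, and its leading spectral projection of the same rank as $P$ tends to $P$ as $t\to\infty$. Hence the matrices $e^{-th}(e^{B+tH}-e^B)$, which lie in $\mathcal T$, have a limit point $A\in\mathcal T$ that is PSD and has the same range as $P$. By (20),
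$$Y_t=\log(e^B+tA)\in B+\mathcal L\qquad(t\ge0).$$

As $t\to\infty$, exactly $\operatorname{rank}P$ eigenvalues of $e^B+tA$ are of order $t$, and the others stay in a compact subset of $(0,\infty)$. The spectral projection $P_t$ for the large ones satisfies $P_t=P+O(1/t)$. Thus $Y_t-(\log t)P_t$ is bounded and commutes with $P_t$. This has two consequences.

1. Dividing by $\log t$ gives $P\in\mathcal L$.
2. The matrices $Y_t-(\log t)P$ then lie in $B+\mathcal L$, and they have a limit point that commutes with $P$.

Subtract $hP$ from $H$ and repeat, treating negative eigenvalues through $-H$. This shows that $\mathcal L$ contains the eigenprojections of $H$ for all nonzero eigenvalues. So $\mathcal L$ is spanned by its projections and is closed under squaring.

For a nonzero projection $P\in\mathcal L$, the isometry $K\mapsto(I-2P)K(I-2P)$ preserves $\mathcal L$, by Appendix A.3. By the second consequence, applied with $H=P$, it fixes a point of $B+\mathcal L$. It therefore preserves $B+\mathcal L$ and fixes its point of smallest norm, $B$. Hence $B$ commutes with every projection in $\mathcal L$, and so with all of $\mathcal L$.

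#### B.5.3 The range of the covariance is commutative

The matrix $e^{Y-B}=e^{-B/2}Xe^{-B/2}$ is infinitely divisible. Take finitely many projections that span $\mathcal L$. The projection onto the range of their sum belongs to $\mathcal L$ and acts as the identity on it. Restricting to that range, we may assume that $I\in\mathcal L$. Lemma 1 then applies to $e^{Y-B}$, with $V$ fixed and $L\to\infty$.

Let $P\in\mathcal L$ be a projection, and take vectors $u,v$ with $Pu=u$ and $Pv=0$. For $W$ as in Lemma 1, the $2\times2$ matrix $(u\ v)'W(u\ v)$ is infinitely divisible. Letting $n\to\infty$ in Proposition 1 gives $\mathrm{Var}(u'Wv)\le\mathrm{Cov}(u'Wu,v'Wv)$. Dividing by $L$ and letting $L\to\infty$, we obtain
$$
\mathrm{Var}(u'Gv)\le\mathrm{Cov}(u'Gu,v'Gv)
$$
for a standard normal element $G$ of $\mathcal L$.

The maps $K\mapsto PKP$ and $K\mapsto(I-P)K(I-P)$ are orthogonal projections of $\mathcal L$ onto mutually orthogonal subspaces. The right side is therefore zero. It follows that $u'Kv=0$ for all $K\in\mathcal L$, so $P$ commutes with $\mathcal L$.

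Since its projections span it, $\mathcal L$ is a commutative algebra of symmetric matrices. It thus has a basis of mutually orthogonal projections $P_1,\dots,P_d$. Writing $Y-B=\sum_j(\log\xi_j)P_j$ gives (7), with $M_0=e^B$ and $P_0=I-\sum_jP_j$ on the original space. Each $\xi_j$ is a linear function of $X$, so $(\xi_1,\dots,\xi_d)$ is infinitely divisible. ∎
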